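# Optimal Stepsize Schedules for Distributed Momentum SGD with Two-Way Error-Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-way error-feedback algorithm of Zheng, Huang and Kwok rescales its stored errors by the ratio of consecutive stepsizes, so it can be run with any stepsize schedule. We determine what this freedom is worth on smooth nonconvex problems with $M$ workers and $\delta$-approximate compressors. Without momentum, we find the complexity under the best stepsize rule up to an absolute constant. The optimal schedule alternates bursts with pauses, and its complexity has a regime of order $\epsilon^{-10/3}$. The matching lower bound also covers rules that adapt to the past. With constant Nesterov's momentum and periodic stepsize pulses, the unmodified algorithm is within a logarithmic factor of the minimax rate. Neither ingredient can be dropped. Linear speedup sets in after $(M/\delta^2)^3$ iterations without momentum, after $(M/\delta^2)^2$ with momentum and a warm-up-and-decay schedule, and, up to logarithms, after $M/\delta^2$ with momentum and pulses.

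## 1 Introduction

Error-feedback allows distributed SGD to use biased gradient compressors. Each node stores what the compressor left out and adds it to the next message [2, 3]. Zheng et al. [1] and Tang et al. [4] apply this at both the workers and the parameter server. The resulting guarantee is
$$O\big((MT)^{-1/2}+\delta^{-4/3}T^{-2/3}\big).$$
It matches uncompressed SGD only after $M^3/\delta^8$ iterations, whereas the minimax transient is $M/\delta^2$ [7]. The methods that have narrowed this gap all change the algorithm.

The algorithm in [1] has two features that [4] lacks: Nesterov's momentum, and a rescaling of the errors that accommodates changing stepsizes. Theorem 1 of [1] is stated for arbitrary schedules, and compression enters it only through $\sum_t\eta_t\eta_{t-1}^2$. This sum vanishes if every second stepsize is close to zero. Read literally, the theorem says that a schedule can make compression free. That turns out to be false, but it raises the question of how much a schedule *can* do.

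We answer this question. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\epsilon$ the target gradient norm. Define
$$
N=\frac{L\Delta}{\epsilon^2},\quad s=\frac\sigma\epsilon,\quad h=\min\Big\{1,\frac M{s^2}\Big\},\quad \theta=(sh)^{2/3},\quad
\Lambda=1+\frac{\min\{1,\theta\}}{\delta}\log\Big(1+\frac\theta\delta\Big). \tag{1}
$$
Uncompressed SGD needs $\Theta(N/h)$ iterations. Our contributions, summarized in Table 1, are:

(i) Without momentum, the best stepsize rule needs $\Theta(N\Lambda/h)$ iterations. The lower bound uses one instance for all rules.

(ii) With constant momentum and a periodic schedule, the algorithm needs $\tilde\Theta(N(s^2/M+1/\delta))$ iterations, which is the minimax complexity.

(iii) A schedule with fewer than $cN$ monotone pieces is no better than a constant stepsize, whatever the momentum. The schedule in (ii) has $O(N)$ pieces, so this threshold is sharp.

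To our knowledge, (i) and (iii) are the first lower bounds for error-feedback that cover time-varying stepsizes and exceed the algorithm-independent bound of [7].

**Table 1:** Iterations needed to reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$. The transient is the horizon beyond which the rate is $O(1/\sqrt{MT})$ when $L=\Delta=\sigma=1$. The "few pieces" rows assume the conditions of Theorem 3, and the last row holds up to logarithms.

| momentum | schedule | iterations divided by $N$ | transient |
|---|---|---|---|
| none | constant, bound in [1] | $O\big(s^2/M+G/(\epsilon\delta^2)\big)$, with $G\ge\sigma$ | $M^3/\delta^8$ |
| none | few pieces | $\Theta\big(s^2/M+s/\delta^{3/2}\big)$ | $M^3/\delta^6$ |
| none | arbitrary | $\Theta\big((1+s^2/M)\Lambda\big)$ | $M^3/\delta^6$ |
| tuned | few pieces | $\Theta\big(s^2/M+s^{2/3}/\delta^{4/3}\big)$ | $M^2/\delta^4$ |
| tuned | arbitrary | $\tilde\Theta\big(s^2/M+1/\delta\big)$ | $M/\delta^2$ |

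The upper bounds hold for every $\delta$-approximate compressor, including the blockwise sign compressor of [1]. The lower bounds use compressors built for the purpose. They settle what holds for the class analyzed in [1], and they do not exclude better rates for a particular member.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|w\|_\star=(\mathbb E\|w\|^2)^{1/2}$. A bar denotes the average over workers. The letters $c,C$ are positive absolute constants whose values may change, and $\lesssim$ hides such a constant. We write $\rho=\sqrt{1-\delta}$ and $\beta=1-\mu$, where $\mu$ is the momentum parameter.

## 2 Related Work: Two-Way Error-Feedback

**Definition 1** [3]. A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a $\delta$-approximate compressor if $\mathbb E\|\mathcal C(w)-w\|^2\le(1-\delta)\|w\|^2$ for all $w$.

Algorithm 1 is the method of [1] with a general compressor. The case $\mu=0$ is their dist-EF-SGD.

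> **Algorithm 1** dist-EF-SGDM [1]
>
> **Input:** stepsizes $\eta_t>0$ with $\eta_{-1}=0$; momentum $\mu\in[0,1)$; compressor $\mathcal C$.
> **Initialize:** $x_0$; $m_{-1,i}=e_{0,i}=\tilde e_0=0$.
> **For** $t=0,\dots,T-1$:
> - **Worker $i$:** draw $g_{t,i}$ at $x_t$. Set $m_{t,i}=\mu m_{t-1,i}+g_{t,i}$ and $p_{t,i}=\mu m_{t,i}+g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$. Send $\mathcal C(p_{t,i})$ and keep $e_{t+1,i}=p_{t,i}-\mathcal C(p_{t,i})$.
> - **Server:** set $\tilde p_t=\frac1M\sum_i\mathcal C(p_{t,i})+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$. Broadcast $\mathcal C(\tilde p_t)$ and keep $\tilde e_{t+1}=\tilde p_t-\mathcal C(\tilde p_t)$.
> - **Update:** $x_{t+1}=x_t-\eta_t\mathcal C(\tilde p_t)$.

Phuong and Phong [5] showed that the error lemma of [1] fails for decreasing stepsizes, and gave a corrected upper bound. Stich and Karimireddy [6] analyzed constant and slowly decreasing stepsizes. We use their idea of treating the noise in the stored error separately from its mean. Berg Thomsen et al. [10, 11] obtained tight constant-stepsize rates on strongly convex problems.

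The closest work is by Huang et al. [7]. They proved the lower bound $\Omega(N(s^2/M+1/\delta))$ for zero-respecting algorithms. They nearly matched it with NEOLITHIC, which combines large mini-batches with several rounds of residual compression per update. Our pulsed schedule makes Algorithm 1 imitate that mechanism. It does not improve on NEOLITHIC's rate; what is new in (ii) is that no change of algorithm is needed. Errors are reset explicitly in [9]. Momentum is used as a variance reducer in [12] and, for the EF21 form of error-feedback, in [8].

Our hard instance builds on the zero-chains of Carmon et al. [13] and the Bernoulli oracle of Arjevani et al. [14]. A fresh direction at every iteration is also used in the SGD lower bounds of Drori and Shamir [15]. The new ingredients are a gate that stops the chain and a compressor that holds the gate shut. Non-monotone schedules also accelerate convex gradient descent [16], by a different mechanism.

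## 3 Stepsize Schedules for Two-Way Error-Feedback

### 3.1 Displacement of the Iterates

We work under the assumptions of [1].

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** Given the past, $g_{t,1},\dots,g_{t,M}$ are independent, with mean $\nabla F(x_t)$ and variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla F(x_t)\|\le\omega$ for all $t$.

Throughout, $0<\delta\le1/2$, $s\ge1$, $N\ge C$ and $\omega\ge C\epsilon$. The dimension is unrestricted. We say that a run

- *succeeds* if $\mathbb E\|\nabla F(x_o)\|^2\le\epsilon^2$, where $o$ is uniform over the non-idle steps defined below;
- *fails* if $\min_{t\le T}\|\nabla F(x_t)\|\ge2\epsilon$ with probability at least $1/2$.

Failure rules out success for every way of selecting an iterate.

Let $v_{t,i}=\mu m_{t,i}+g_{t,i}$. Then
$$
\beta v_{t,i}=\sum_{j=0}^t\pi_jg_{t-j,i},\qquad \pi_0=\beta(1+\mu),\quad \pi_j=\beta\mu^{j+1}\ \ (j\ge1),\qquad \sum_{j\ge0}\pi_j=1 .
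$$
Put $u_{t,i}=\eta_{t-1}e_{t,i}$, $\tilde u_t=\eta_{t-1}\tilde e_t$ and $\mathcal R_t(w)=w-\eta_t\mathcal C(w/\eta_t)$. Algorithm 1 becomes
$$
u_{t+1,i}=\mathcal R_t(u_{t,i}+\eta_tv_{t,i}),\qquad
\tilde u_{t+1}=\mathcal R_t(\tilde u_t+\bar u_t+\eta_t\bar v_t-\bar u_{t+1}), \tag{2}
$$
$$
x_t=\tilde x_t+D_t,\qquad D_t=\tilde u_t+\bar u_t,\qquad \tilde x_{t+1}=\tilde x_t-\eta_t\bar v_t . \tag{3}
$$
Here $\tilde x_t$ is the error-corrected iterate of [1], and we call $D_t$ the *displacement*. Definition 1 gives $\|\mathcal R_t(w)\|_\star\le\rho\|w\|_\star$ for every stepsize. Thus a step with a tiny stepsize adds almost nothing to the buffers and still drains them at full speed.

We call a step *idle* if its stepsize is a sufficiently small $\eta'>0$, and *active* otherwise. The upper-bound proofs are written with $\eta'=0$. Since $\|v_{t,i}\|_\star\le(\sigma+\omega)/\beta$, a positive $\eta'$ adds $O(\eta')$ to each of finitely many inequalities, uniformly over problems and compressors. All conclusions have slack to absorb this. It is our only use of Assumption 3.

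The displacement is governed by the kernel $K(i)=i\rho^i$, with $K(i)=0$ for $i\le0$.

**Lemma 1.** *For any deterministic schedule,*
$$\|D_t\|_\star\le3\sum_{k<t}K(t-k)\,\eta_k\max_i\|v_{k,i}\|_\star .$$
*If $\mu=0$, then also*
$$
\|D_t\|_\star\le3\sum_{k<t}K(t-k)\,\eta_k\|\nabla F(x_k)\|_\star+3\sigma\sum_{j=1}^t\Big(\sum_{i=j}^t\rho^{2i}\eta_{t-i}^2\Big)^{1/2}.
$$

### 3.2 Arbitrary Schedules without Momentum

The kernel grows linearly for about $1/\delta$ steps and then decays. A short burst of $b$ steps of size $\eta$ therefore causes a displacement of order $\eta\sigma b^{3/2}$ before it ends. With the usual stepsize $\eta\approx h/L$, this stays below $\epsilon/L$ up to $b\approx1/\theta$. The displacement keeps growing after the burst, but it is harmless during idle steps. The next theorem shows that nothing better is possible.

**Theorem 1.** *Let $\mu=0$.*

*(a) Let $b=\lceil1/\theta\rceil$ and $\ell=\lceil\frac8\delta\max\{0,\log(\theta/\delta)\}\rceil$. Alternate $b$ steps of size $h/(200L)$ with $\ell$ idle steps. For every problem and every $\delta$-approximate compressor, the run succeeds within $O(N\Lambda/h)$ iterations.*

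*(b) Let $T\le cN\Lambda/h$. There are a problem and a deterministic $\delta$-approximate compressor on which the run fails for every stepsize rule. The rule may choose $\eta_t$ using everything observed before iteration $t$.*

The optimal complexity has three regimes:
$$
\frac{N\Lambda}{h}\asymp
\begin{cases}
\dfrac{L\Delta\sigma^2}{M\epsilon^4}, & s\ge M\delta^{-3/2}\quad\text{(constant stepsize)},\\[2ex]
\dfrac{L\Delta\sigma^{4/3}}{\delta M^{1/3}\epsilon^{10/3}}\log\Big(1+\dfrac\theta\delta\Big), & M\le s\le M\delta^{-3/2}\quad\text{(bursts)},\\[2ex]
\dfrac1\delta\Big(\dfrac{L\Delta}{\epsilon^2}+\dfrac{L\Delta\sigma^2}{M\epsilon^4}\Big)\log\Big(1+\dfrac\theta\delta\Big), & s\le M\quad\text{(isolated steps)}.
\end{cases}
$$
The logarithms are necessary. The theorem also strengthens [5], which refuted a lemma used to prove Theorem 1 of [1].

**Corollary 1.** *The bound in Theorem 1 of [1] is itself false for some schedules with $0<\eta_t<3/(2L)$.*

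The constant-stepsize results of [1] are not affected.

### 3.3 Nesterov's Momentum

Without momentum, the gradients drawn during idle steps are wasted. With momentum, they accumulate in $m_{t,i}$ and are released by the next active step. The difficulty is that they are evaluated at displaced points. A long enough period lets the momentum forget the badly displaced ones.

**Theorem 2.** *(a) Let $\beta=c\min\{\delta,M/s^2\}$ and $\tau=\lceil\beta^{-1}\log(9+1000\sqrt M\beta/\delta^2)\rceil$. Use the stepsize $\beta/(2L)$ at times $\lceil1/\beta\rceil+q\tau$ for $0\le q<\lceil800N\rceil$, and idle steps otherwise. For every problem and every $\delta$-approximate compressor, the run succeeds with*
$$
T\lesssim N\Big(\frac{s^2}M+\frac1\delta\Big)\log\Big(2+\frac{\sqrt M\beta}{\delta^2}\Big).
$$

*(b) If $T\le cN(s^2/M+1/\delta)$, there are a problem and a $\delta$-approximate compressor on which the run fails for every $\mu$ and every schedule.*

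The logarithm is always $O(\log(M/\delta))$, and it is $O(1)$ once $s^2\ge M^{3/2}/\delta^2$. Part (b) is the bound of [7]. We include a short proof for workers that share one distribution.

### 3.4 Schedules with Few Monotone Pieces

A deterministic schedule has $S$ *pieces* if $\{0,\dots,T-1\}$ splits into $S$ intervals on each of which it is monotone. The increasing, decreasing and warm-up-then-decay schedules of [1] all have $S\le2$.

**Theorem 3.** *Let $s\ge1/\delta$ and $N\ge C(S+\log s)$. Define*
$$
T_0=N\Big(\frac{s^2}M+\frac s{\delta^{3/2}}\Big),\qquad T_1=N\Big(\frac{s^2}M+\frac{s^{2/3}}{\delta^{4/3}}\Big).
$$

*(a) For every problem and every $\delta$-approximate compressor, a constant stepsize succeeds within $O(T_0)$ iterations when $\mu=0$. With a suitable $\mu$, a constant stepsize preceded by idle steps succeeds within $O(T_1)$ iterations.*

*(b) For every schedule with $S$ pieces, there are a problem and a $\delta$-approximate compressor on which the run fails if $\mu=0$ and $T\le cT_0$. The same holds for every $\mu\in[0,1)$ if $T\le cT_1$.*

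For example, take $M=\delta^{-4}$ and $s=\delta^{-3}$. Up to logarithms, the number of iterations divided by $N$ is $\delta^{-9/2}$ for plain dist-EF-SGD. It is $\delta^{-10/3}$ with the best momentum alone, $\delta^{-3}$ with the best schedule alone, and $\delta^{-2}$ with both. The last value is that of uncompressed SGD.

### 3.5 The Hard Instance

Write $x=(z,a,y)\in\mathbb R^n\times\mathbb R^{d_a}\times\mathbb R^T$, and let $x_0=0$. The block $z$ is a chain that must be crossed one coordinate at a time. The block $a$ carries pure noise, and $y$ is a gate. The compressor converts noise in $a$ into displacement in $y$, and the chain stalls while $\|y\|\ge1$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=1$ on $(-\infty,0]$, $\phi=0$ on $[1,\infty)$, and $\phi'<0$ in between. Let $\phi_{k,l}(u)=\phi\big(\frac{u-k}{l-k}\big)$. With the conventions $z_0=4$ and $z_{n+1}=0$, define
$$
P(z)=\sum_{j=1}^n\phi_{1,5}(z_j)\phi_{1,3}(z_{j+1}),\qquad
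Q(z)=\sum_{j=1}^n\big(1-\phi_{3,4}(z_{j-1})\big)\phi_{-1,3}(z_j),
$$
$$
F(x)=A\,P(z)+\phi_{1/4,1}(\|y\|^2)\big(1-e^{-Q(z)}\big)+A\sqrt{1+\|y\|^2}. \tag{4}
$$
For $1\le J\le n+1$, let $\mathcal Z_J$ be the set of $z$ with $z_j>3$ for $j<J$, with $z_J\in[0,3]$, and with $z_j=0$ for $j>J$.

**Lemma 2.** *There are absolute constants $A,L_0,c_0,C_0>0$ for which the following hold.*

1. *$\nabla F$ is $L_0$-Lipschitz, $F(0)-\inf F\le C_0n$, and $\nabla_yF$ is a nonnegative multiple of $y$.*
2. *If $z\in\mathcal Z_J$, then $\|\nabla F\|\le C_0$, $\nabla_zF\le0$ coordinatewise, and $\partial F/\partial z_j=0$ for $j>J$.*
3. *If also $J\le n$, then $\|\nabla F\|\ge c_0$. Moreover, $\partial F/\partial z_J=0$ whenever $z_J\le1$ and $\|y\|\ge1$.*

The stochastic gradients are gradients of the sample loss
$$f(x;\xi,\zeta)=\frac\xi pF(x)+\langle\zeta,a\rangle .$$
Here $\xi$ is Bernoulli$(p)$ and $\zeta$ is uniform on $\{\pm\varsigma/\sqrt{d_a}\}^{d_a}$, independently over workers and iterations.

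For $w=(w^z,w^a,w^y)$, let $j(w)$ be the last index at which $w^y$ is *positive*, with $j(w)=0$ if there is none. Given $\lambda\in[0,\rho)$, the compressor is $\mathcal C(w)=w-\mathcal R(w)$, where
$$
\mathcal R(w)=\Big(0,\ \ \lambda w^a,\ \ \sqrt{\rho^2\|w^y\|^2+(\rho^2-\lambda^2)\|w^a\|^2}\;\mathbf e_{j(w)+1}\Big). \tag{5}
$$
The $\mathbf e_j$ are the standard basis vectors of $\mathbb R^T$, and $\mathbf e_{T+1}=0$. Clearly $\|\mathcal R(w)\|\le\rho\|w\|$, so $\mathcal C$ is $\delta$-approximate. It is also positively homogeneous, so $\mathcal R_t=\mathcal R$.

The rule $j(w)$ makes all workers and the server put their errors on the same unused coordinate. These errors neither average out nor can be cancelled by gradient steps. This gives a pathwise converse to Lemma 1.

**Lemma 3.** *Let $W_{k,i}=\sum_{l\le k}\lambda^{k-l}\eta_lv^a_{l,i}$, with $0^0=1$. For any $\mu$, any positive stepsizes and all $t\le T$,*
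$$
\|y_t\|^2\ge\Big(1-\frac{\lambda^2}{\rho^2}\Big)\min_i\sum_{k<t}K(t-k)^2\|W_{k,i}\|^2 .
$$

## 4 Conclusion

We determined how far the guarantees of two-way error-feedback can be improved by choosing stepsizes and momentum. Without momentum, bursts are optimal and leave a slowdown of order $\Lambda$. With momentum, pulses make the algorithm nearly minimax optimal, while schedules with few monotone pieces cannot. Two questions remain open: whether the logarithm in Theorem 2(a) is necessary, and what the optimal schedule is for the blockwise sign compressor specifically.

## A Proof of Lemma 1

Let $H_t=\max_i\|u_{t,i}+\eta_tv_{t,i}\|_\star$ and $H_{-1}=0$. By (2),
$$\|u_{t+1,i}\|_\star\le\rho H_t,\qquad \|\tilde u_{t+1}\|_\star\le\rho(\|\tilde u_t\|_\star+2H_t).$$
Hence
$$
\|D_t\|_\star\le3\sum_{j<t}\rho^{t-j}H_j . \tag{6}
$$
The triangle inequality gives $H_j\le\sum_{k\le j}\rho^{j-k}\eta_k\max_i\|v_{k,i}\|_\star$. Each $k$ occurs for $t-k$ values of $j$ in (6), which proves the first claim.

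If $\mu=0$, the new noise is orthogonal to the past, so
$$H_j^2\le(\rho H_{j-1}+\eta_j\|\nabla F(x_j)\|_\star)^2+\eta_j^2\sigma^2 .$$
For $a,b\ge0$ we have $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$. By induction,
$$
H_j\le\sum_{k\le j}\rho^{j-k}\eta_k\|\nabla F(x_k)\|_\star+\sigma\Big(\sum_{k\le j}\rho^{2(j-k)}\eta_k^2\Big)^{1/2}.
$$
Substituting this into (6) proves the second claim. ∎

## B Proof of Lemmas 2 and 3

**Proof of Lemma 2.** Choose $A\ge8\max|\phi'|$ such that $A|\phi_{1,5}'|\ge1+\max|\phi'|$ on $[3,4]$. Write $\chi=\phi_{1/4,1}(\|y\|^2)$.

*Part 1.* The Hessians of $P$ and $Q$ are tridiagonal with bounded entries, so their operator norms are bounded. Since $Q\ge0$, this implies $\|\nabla Q\|^2\le CQ$. Hence $1-e^{-Q}$ has bounded value, gradient and Hessian. So does $\chi$, and $\sqrt{1+\|y\|^2}$ has bounded Hessian. This proves smoothness. Also $F\ge0$ and $F(0)\le An+1+A$. Finally,
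$$
\nabla_yF=\Big[2\phi_{1/4,1}'(\|y\|^2)(1-e^{-Q})+\frac A{\sqrt{1+\|y\|^2}}\Big]y .
$$
The first term in the bracket vanishes for $\|y\|\ge1$ and is at most $\frac83\max|\phi'|$ in absolute value. So the bracket lies between $\frac12$ and $1$ times $A/\sqrt{1+\|y\|^2}$.

*Part 2.* Let $z\in\mathcal Z_J$ with $J\le n$. Only the $J$th term of $Q$ has nonzero value or gradient, so $Q\le1$. The only $z$-derivatives of $F$ that can be nonzero are
$$
\partial_{J-1}F=A\phi_{1,5}'(z_{J-1})\phi_{1,3}(z_J)-\chi e^{-Q}\phi_{3,4}'(z_{J-1})\phi_{-1,3}(z_J)\qquad(J\ge2),
$$
$$
\partial_JF=A\phi_{1,5}'(z_J)+A\mathbf 1_{J\ge2}\,\phi_{1,5}(z_{J-1})\phi_{1,3}'(z_J)+\chi e^{-Q}\big(1-\phi_{3,4}(z_{J-1})\big)\phi_{-1,3}'(z_J).
$$
All three terms of $\partial_JF$ are nonpositive. The second term of $\partial_{J-1}F$ vanishes unless $z_{J-1}<4$. In that case, $\phi_{-1,3}\le\phi_{1,3}$ and the choice of $A$ give
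$$
\partial_{J-1}F\le-\phi_{1,3}(z_J). \tag{7}
$$
If $J=n+1$, the only $z$-derivative that can be nonzero is $A\phi_{1,5}'(z_n)\le0$. In every case the gradient is bounded by an absolute constant.

*Part 3.* If $z_J\le1$ and $\|y\|\ge1$, all three terms of $\partial_JF$ vanish. For the lower bound, one of the following cases applies.

- If $\|y\|\ge1/2$, then $\|\nabla_yF\|\ge c$.
- If $z_J\in[2,3]$, then $\partial_JF\le A\phi_{1,5}'(z_J)\le-c$.
- If $z_J\le2$ and $z_{J-1}<4$, then (7) gives $\partial_{J-1}F\le-\phi(1/2)$.
- Otherwise $\chi=1$, $z_{J-1}\ge4$ and $z_J\in[0,2]$. Then $\partial_JF\le e^{-1}\phi_{-1,3}'(z_J)\le-c$. ∎

**Proof of Lemma 3.** By (2) and (5), the $a$-block of worker $i$'s input to $\mathcal R$ at time $k$ is $W_{k,i}$. We show by induction that, for $1\le t\le T$,
$$
u^y_{t,i}=r_{t,i}\mathbf e_t,\qquad\tilde u^y_t=\tilde r_t\mathbf e_t,\qquad r_{t,i}>0,\quad\tilde r_t\ge0,
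$$
and that $\tilde y_t$ vanishes on all coordinates $\ge t$. Set $r_{0,i}=\tilde r_0=0$.

At time $0$, each worker's input has zero $y$-block and nonzero $a$-block. So its error lies on $\mathbf e_1$, with $r_{1,i}>0$. The server's input has $y$-block $-\bar r_1\mathbf e_1$, which has no positive coordinate. Its error therefore lies on $\mathbf e_1$ too. Also $\tilde y_1=0$.

Suppose the claim holds up to time $t$, where $1\le t<T$. By (3), each $y_k$ with $k\le t$ vanishes beyond coordinate $k$, and coordinate $t$ of $y_t$ equals $\bar r_t+\tilde r_t>0$. By Lemma 2, $v^y_{t,i}$ is a nonnegative combination of $y_0,\dots,y_t$. It thus vanishes beyond coordinate $t$ and is nonnegative at $t$. In particular, $\tilde y_{t+1}$ has the claimed support.

The $y$-block of worker $i$'s input is at least $r_{t,i}>0$ at coordinate $t$, and zero beyond it. So its new error lies on $\mathbf e_{t+1}$, and
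$$
r_{t+1,i}^2\ge\rho^2r_{t,i}^2+(\rho^2-\lambda^2)\|W_{t,i}\|^2 . \tag{8}
$$
The $y$-block of the server's input is at least $\bar r_t+\tilde r_t>0$ at coordinate $t$. It equals $-\bar r_{t+1}<0$ at coordinate $t+1$, and is zero beyond. So the server's new error also lies on $\mathbf e_{t+1}$, and
$$
\tilde r_{t+1}\ge\rho(\bar r_t+\tilde r_t). \tag{9}
$$
This completes the induction. Inequalities (8) and (9) also hold at $t=0$.

By (9), $\|y_t\|\ge\bar r_t+\tilde r_t\ge\min_i\sum_{j=1}^t\rho^{t-j}r_{j,i}$. By (8),
$$
\rho^{t-j}r_{j,i}\ge\sqrt{1-\lambda^2/\rho^2}\,\Big(\sum_{k<j}\rho^{2(t-k)}\|W_{k,i}\|^2\Big)^{1/2}.
$$
Sum over $j$ and apply the triangle inequality to the vectors $\big(\mathbf 1_{k<j}\,\rho^{t-k}\|W_{k,i}\|\big)_{k<t}$. Their sum has $k$th entry $K(t-k)\|W_{k,i}\|$, which gives the lemma. ∎

## C Common Setup for the Lower Bounds

**Scaling.** Let $\epsilon'=2\epsilon/c_0$. The actual problem has sample losses
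$$\frac{\epsilon'^2L_0}{L}\,f\Big(\frac{Lx}{\epsilon'L_0};\xi,\zeta\Big).$$
All compressors below are positively homogeneous. A run on this problem is therefore a rescaled run on $f$, with stepsizes multiplied by $L/L_0$. We work with $f$ from now on.

Take $n=\lfloor cN\rfloor$ and $\varsigma=c_1s$. Take $p=1/(1+c_1^2s^2)$ unless we specify $p=1$. Here $c$ and $c_1\le1$ are small absolute constants. For $z\in\bigcup_J\mathcal Z_J$, the variance of $\nabla f$ is at most
$$C_0^2(1/p-1)+\varsigma^2\le c_0^2s^2/4 .$$
So Assumptions 1–3 hold for the scaled problem as long as the iterates stay in this set, which we now check.

**The frontier.** In every run below, $z_t-z_{t+1}$ is a nonnegative combination of the $z$-blocks of gradients drawn up to time $t$. By Lemma 2 and induction, $z_t$ is coordinatewise nondecreasing and lies in some $\mathcal Z_{J_t}$, with $J_{t+1}\in\{J_t,J_t+1\}$.

We say the run *finishes* if $J_T=n+1$. If it does not, all scaled gradients up to time $T$ have norm at least $2\epsilon$. To prove failure, it thus suffices to show $\Pr(\text{finish})\le1/2$.

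**Links.** Under compressor (5), the $z$-block is uncompressed: $z_{t+1}=z_t-\eta_t\bar v^z_t$. Call time $t$ *clean* if $\|y_t\|<1$. The $j$th *link* is the interval
$$I_j=\{t<T:\ J_t=j,\ z_{t,j}\le1\}.$$
In a finishing run, the $n$ links are disjoint and nonempty, and coordinate $j$ moves from $0$ to above $1$ during $I_j$. By Lemma 2, coordinate $j$ of the stochastic gradients is zero before $I_j$, and
$$
|\bar g_{t,j}|\le C_0\,\frac{\bar\xi_t}{p}\,\mathbf 1\{t\text{ clean}\}\qquad(t\in I_j). \tag{10}
$$
In particular, every link of a finishing run contains a clean time.

## D Proof of Theorem 1 and Corollary 1

We use $h\le\theta^2$, which follows from $s^4h\ge1$. Since $\rho^{1/2}\le1-\delta/4$, we also have
$$\sum_{i\ge1}\rho^{i/2}\le4/\delta,\qquad \sum_{i\ge1}i\rho^{i/2}\le16/\delta^2 .$$

**Part (a).** Let $\eta=h/(200L)$. Run until the set $\mathcal A$ of active steps has size $\lceil1600N/h\rceil$. This takes at most $|\mathcal A|(1+\ell/b)\lesssim N\Lambda/h$ iterations. For a sequence $w_t$, write
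$$[w]=\Big(\frac1{|\mathcal A|}\sum_{t\in\mathcal A}\|w_t\|_\star^2\Big)^{1/2},\qquad \Gamma=[\nabla F(x)] .$$

The gap between any two active times lies in $\mathcal L=\{1,\dots,b-1\}\cup\{i:i>\ell\}$. The choice of $\ell$ gives $\rho^{\ell/2}\le\min\{1,(\delta/\theta)^2\}$. As $b-1\le1/\theta$,
$$
\sum_{i\in\mathcal L}K(i)\le(b-1)^2+\frac{16\rho^{\ell/2}}{\delta^2}\le\frac{17}{\theta^2}\le\frac{17}h ,
$$
$$
\sum_{j\ge1}\Big(\sum_{i\in\mathcal L,\,i\ge j}\rho^{2i}\Big)^{1/2}\le(b-1)^{3/2}+\frac1{\sqrt\delta}\sum_{j\ge1}\rho^{\max\{j,\ell\}}\le\theta^{-3/2}+\frac{4\rho^{\ell/2}}{\delta^{3/2}}\le\frac5{sh}.
$$
Lemma 1 and Young's convolution inequality now give
$$
L[D]\le(51\Gamma+15\epsilon)/200. \tag{11}
$$

At an active step, smoothness, (3) and $L\eta\le1/2$ yield
$$
\mathbb EF(\tilde x_{t+1})\le\mathbb EF(\tilde x_t)-\frac\eta4\|\nabla F(x_t)\|_\star^2+\frac{\eta L^2}2\|D_t\|_\star^2+\frac{L\eta^2\sigma^2}{2M}.
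$$
Here we used $\langle u,w\rangle\ge\frac12\|w\|^2-\frac12\|u-w\|^2$. Summing over $\mathcal A$ and applying (11),
$$
\Gamma^2\le\frac{4\Delta}{\eta|\mathcal A|}+2L^2[D]^2+\frac{2L\eta\sigma^2}M\le0.5\epsilon^2+(0.27\Gamma^2+0.03\epsilon^2)+0.01\epsilon^2 .
$$
Thus $\Gamma^2\le\frac34\epsilon^2$.

**Part (b).** Use compressor (5) with $\lambda=0$ and $d_a=1$. By (10), a finishing run satisfies
$$
\sum_{t\text{ clean}}\min\{1,\ C_0\eta_t\bar\xi_t/p\}\ge n ,
$$
because each link contributes at least $1$. Both $\eta_t$ and the cleanness of $t$ are determined before the samples $\xi_{t,i}$ are drawn. The conditional mean of the minimum is at most $\min\{C_0\eta_t,\,pM,\,1\}\lesssim\min\{\eta_t,h\}$. Therefore
$$
n\Pr(\text{finish})\lesssim\mathbb E\sum_{t\text{ clean}}\min\{\eta_t,h\}. \tag{12}
$$

We claim that on every path,
$$
\sum_{t\text{ clean}}\min\{\eta_t,h\}\lesssim\frac{hT}\Lambda+1 . \tag{13}
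$$
Since $n=\lfloor cN\rfloor$ and $N\ge C$, (12) and (13) prove part (b).

If $\theta\le e\delta$, then $\Lambda=O(1)$ and (13) is trivial. Assume $\theta>e\delta$, and set
$$\alpha_t=\varsigma\min\{\eta_t,h\}\,\mathbf 1\{t\text{ clean}\}.$$
Then $\alpha_t\le sh=\theta^{3/2}$. Since $\|W_{k,i}\|=\varsigma\eta_k\ge\alpha_k$, Lemma 3 shows that
$$
\alpha_t>0\quad\Longrightarrow\quad\sum_{k<t}K(t-k)^2\alpha_k^2\le1 . \tag{14}
$$

Split time into windows of length $\ell'=\lceil\frac1{2\delta}\log(\theta/\delta)\rceil$. Because $\rho^{-2}\le e^{2\delta}$, we have $\rho^{-2i}\le e^2$ for $i\le1/\delta$, and $\rho^{-2i}\le\theta/\delta$ for $i<\ell'$. With $b=\lceil1/\theta\rceil$,
$$
\sum_{b\le i<\ell'}K(i)^{-2}\le e^2\sum_{i\ge b}i^{-2}+\frac\theta\delta\sum_{i>1/\delta}i^{-2}\le(2e^2+2)\theta\le25\theta .
$$
In a given window, let $t$ be the last time with $\alpha_t>0$, if there is one. Bound the terms at lags $0,\dots,b-1$ from $t$ by $\theta^{3/2}$. Bound the remaining terms by Cauchy–Schwarz and (14). The sum of $\alpha_k$ over the window is then at most
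$$b\theta^{3/2}+5\sqrt\theta\le6b\theta^{3/2}=6bsh .$$
Hence the left side of (13) is at most $Cbh(T/\ell'+1)$. Finally, $bh\le h+h/\theta\le2$, and
$$\frac{\ell'}b\ge\frac{\min\{1,\theta\}}{4\delta}\log\frac\theta\delta\gtrsim\Lambda .$$
This proves (13). ∎

**Proof of Corollary 1.** Let $Z=\sum_{t<T}\eta_t(3-2L\eta_t)$. Theorem 1 of [1] bounds the expected squared gradient norm at a random iterate by
$$
\frac{4\Delta}Z+\frac{2L\sigma^2}{MZ}\sum_t\eta_t^2+\frac{32L^2(1-\delta)(\sigma^2+\omega^2)}{\delta^2Z}\Big(1+\frac{16}{\delta^2}\Big)\sum_t\eta_t\eta_{t-1}^2 .
$$
Take $T=\lceil20N/h\rceil$. Let $\eta_t=h/(4L)$ for even $t$ and $\eta_t=\eta'$ for odd $t$. As $\eta'\to0$, the three terms tend to at most $0.64\epsilon^2$, $0.2\epsilon^2$ and $0$. For fixed $s$ and $M$, we have $\Lambda\to\infty$ as $\delta\to0$. So for small $\delta$, this contradicts Theorem 1(b). ∎

## E Proof of Theorem 2

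**A bound for periodic schedules.** Let $\alpha\le1/2$. Use the stepsize $\alpha\beta/L$ on a finite set $\mathcal A$ of the form $\{t_0,t_0+\tau,t_0+2\tau,\dots\}$, where $t_0=\lceil1/\beta\rceil$. All other steps are idle. Keep the notation $[\cdot]$ and $\Gamma$ from Appendix D.

Put $w_{t,i}=\beta v_{t,i}$, so that $\tilde x_{t+1}=\tilde x_t-(\alpha/L)\bar w_t$ for $t\in\mathcal A$. For such $t$, define
$$\Pi_t=\sum_{j\le t}\pi_j=1-\mu^{t+2}\in[1/2,1],\qquad \psi_t=\bar w_t-\Pi_t\nabla F(\tilde x_t).$$

We have $\pi_j\le2\beta\mu^j$, so $\sum_j\pi_j^2\le2\beta$. Noise terms from different iterations are orthogonal. Hence
$$\|w_{k,i}\|_\star\le\|\bar w_k\|_\star+\sigma\sqrt{2\beta}.$$
Also $\sum_{j\ge i}\pi_j\le\mu^i$. Comparing $\nabla F(x_{t-j})$ with $\nabla F(\tilde x_t)$ through $\tilde x_{t-j}$ gives
$$
\|\psi_t\|_\star\le\sigma\sqrt{2\beta/M}+L\sum_{j\le t}\pi_j\|D_{t-j}\|_\star+\alpha\sum_{k\in\mathcal A,\,k<t}\mu^{t-k}\|\bar w_k\|_\star .
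$$
At every time $t$, Lemma 1 gives
$$L\|D_t\|_\star\le3\alpha\sum_{k\in\mathcal A}K(t-k)\big(\|\bar w_k\|_\star+\sigma\sqrt{2\beta}\big).$$
With $*$ denoting convolution, define
$$
\kappa_1=\alpha\sum_{q\ge1}\mu^{q\tau},\qquad\kappa_2=3\alpha\sum_{q\ge1}(K+\pi*K)(q\tau),\qquad\nu=\sigma\sqrt{2\beta}\,(M^{-1/2}+\kappa_2).
$$
By Young's convolution inequality, $X=[\psi]+L[D]$ satisfies
$$
X\le\nu+(\kappa_1+\kappa_2)[\bar w]. \tag{15}
$$

Next, for $t\in\mathcal A$,
$$\langle\nabla F(\tilde x_t),\bar w_t\rangle=\frac{\langle\bar w_t-\psi_t,\bar w_t\rangle}{\Pi_t}\ge\frac12\|\bar w_t\|^2-\|\psi_t\|^2 .$$
By smoothness and $\alpha\le1/2$,
$$F(\tilde x_{t+1})\le F(\tilde x_t)-\frac\alpha L\Big(\frac14\|\bar w_t\|^2-\|\psi_t\|^2\Big).$$
Summing gives $[\bar w]\le2U+2X$, where $U=\sqrt{L\Delta/(\alpha|\mathcal A|)}$.

Suppose $\kappa_1+\kappa_2\le1/4$. Then (15) yields $X\le2\nu+U$ and $[\bar w]\le4\nu+4U$. Since $\|\nabla F(x_t)\|\le2\|\bar w_t\|+2\|\psi_t\|+L\|D_t\|$, we obtain
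$$
\Gamma\le12\nu+10U\qquad\text{whenever }\kappa_1+\kappa_2\le1/4. \tag{16}
$$

**Part (a).** Here $\alpha=1/2$. We take $c\le1/4$, so that $\rho^{1/2}\le\mu$ and $K(i)\le i\rho^{i/2}\mu^i$. Consequently,
$$(\pi*K)(i)\le2\beta\mu^i\sum_{j\ge1}j\rho^{j/2}\le\frac{32\beta\mu^i}{\delta^2}.$$
For $i\ge\tau\ge1/\beta$, we also have
$$K(i)\le ie^{-\delta i/4}\mu^i\le\frac{9\mu^i}{\delta^2i}\le\frac{9\beta\mu^i}{\delta^2}.$$
The choice of $\tau$ gives $\mu^\tau\le(9+1000\sqrt M\beta/\delta^2)^{-1}$. Hence $\kappa_1\le1/16$ and $\kappa_2\le1/(8\sqrt M)$.

It follows that $\nu\le2\sigma\sqrt{\beta/M}\le2\sqrt c\,\epsilon$ and $U\le\epsilon/20$. For small $c$, (16) gives $\Gamma\le\frac34\epsilon$. The run takes at most $t_0+\lceil800N\rceil\tau$ iterations, as claimed.

**Part (b).** Use the problem of Appendix C with two different compressors.

With the identity compressor, coordinate $j$ stays at zero until some worker draws $\xi=1$ at a time when $J_t=j$. Finishing therefore needs $n$ iterations in which some worker draws $\xi=1$. So $n\Pr(\text{finish})\le pMT\lesssim MT/s^2$.

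Now let $\mathcal C(w)=w$ with probability $\delta$ and $\mathcal C(w)=0$ otherwise, independently at each call. This compressor is $\delta$-approximate. Every buffer and message is a nonnegative combination of past gradients, so the frontier argument applies. The frontier advances only when the server transmits, so $n\Pr(\text{finish})\le\delta T$.

Using the compressor that corresponds to the larger of $s^2/M$ and $1/\delta$ proves the claim. ∎

## F Proof of Theorem 3

**Part (a).** For $\mu=0$, let $h'=\min\{h,\delta^{3/2}/s\}$. Since $s\ge1/\delta$, we have $h'\le\delta^2$. Repeat the proof of Theorem 1(a) with $h'$ in place of $h$ and with every step active. The two sums there are now at most $4/\delta^2\le4/h'$ and $2/\delta^{3/2}\le2/(sh')$. So (11) holds, and $O(N/h')=O(T_0)$ iterations suffice.

With momentum, apply (16) with
$$\tau=1,\qquad \alpha=\beta/8,\qquad \beta=c\min\{M/s^2,\ (\delta^2/s)^{2/3}\}\le c\delta^2 .$$
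Since $\sum_iK(i)\le4/\delta^2$, we have $\kappa_1\le1/8$ and $\kappa_2\le3\beta/\delta^2\le3c$. Also $\nu\le\sqrt2(\sqrt c+3c^{3/2})\epsilon$. For small $c$ and $|\mathcal A|=\lceil400N/\alpha\rceil$, we get $\Gamma\le\frac34\epsilon$ within $O(N/\beta)=O(T_1)$ iterations.

**Part (b).** The term $Ns^2/M$ follows from Theorem 2(b), so we treat the other term. If $s\le C$, then $1/\delta\le C$ and that term is $O(N)$, while finishing always needs $T\ge n$. We may therefore assume that $s$ is large.

Set $\kappa=2$ for the claim about $T_0$, and $\kappa=3$ for the claim about $T_1$. For a small constant $c_2\le1$, let
$$
\tau_0=c_2\,\delta^{-1}(s^2/\delta)^{1/\kappa}\le s^3 .
$$
We must show failure when $T\le cN\tau_0$.

Take $p=1$, $d_a=16MT$, and compressor (5) with $\lambda=\rho^2$, so that $1-\lambda^2/\rho^2=\delta$. Put $b=\lfloor1/\beta\rfloor$ and $B_k=\min\{k,b\}$. The momentum weights satisfy
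$$
\pi_j/\beta\ge1/4\quad(0\le j<b),\qquad\qquad\sum_{j<k}\pi_j/\beta\le2B_k . \tag{17}
$$
For the first bound, note that $\pi_0/\beta\ge1$, and that $b\ge2$ forces $\mu\ge1/2$ and hence $\mu^{1/\beta}\ge1/4$.

*Step 1: concentration.* Each $W_{k,i}$ is a deterministic linear combination of the vectors $\zeta_{l,i}$. Its coordinates are i.i.d. Rademacher sums, whose fourth moments are at most three times their squared variances. By Chebyshev's inequality,
$$\Pr\big(\|W_{k,i}\|^2<\tfrac12\mathbb E\|W_{k,i}\|^2\big)\le8/d_a .$$
So with probability at least $1/2$, we have $\|W_{k,i}\|^2\ge\frac12\mathbb E\|W_{k,i}\|^2$ for all $k<T$ and all $i$. We work on this event and suppose that the run finishes.

*Step 2: a short link needs a large stepsize.* By (10) and (17), a link of length at most $k$ contains a time $t$ with
$$\eta_t\ge\eta_*(k):=\frac1{2C_0kB_k}.$$

*Step 3: large stepsizes shut the gate.* Let $1\le\ell\le\min\{k,\lceil1/\delta\rceil\}$ and $t-\ell\ge k$. Suppose that all stepsizes in $[t-\ell,t)$ are at least $\eta_*(k)$. We claim that
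$$
\|y_t\|^2\ge c_3\,\delta s^2\ell^2(\ell/k)^\kappa , \tag{18}
$$
where $c_3$ is an absolute constant independent of $c_2$.

Fix $m\in\{1,\dots,\ell\}$ and let $t'=t-\ell+m-1$. For each integer $l$, let $n_l$ count the times $q\in[t-\ell,t']$ with $0\le q-l<B_k$. Since $t-\ell\ge k$, we have $n_l=0$ for $l<0$. All coefficients in $W_{t',i}$ are nonnegative, and $\lambda^{\ell-1}\ge(1-\delta)^{1/\delta}\ge1/4$. By (17), the coefficient of $\zeta_{l,i}$ in $W_{t',i}$ is thus at least $\eta_*(k)n_l/16$.

The numbers $n_l$ sum to $mB_k$, and fewer than $m+B_k$ of them are nonzero. By Cauchy–Schwarz,
$$
\sum_ln_l^2\ge\frac{m^2B_k^2}{m+B_k}\ge\frac12mB_mB_k\ge\frac{m^2B_\ell B_k}{2\ell}.
$$
Now use Lemma 3, Step 1 and $\rho^{2\ell}\ge1/8$:
$$
\|y_t\|^2\gtrsim\delta s^2\eta_*(k)^2\,\frac{B_\ell B_k}\ell\sum_{m=1}^\ell m^2(\ell+1-m)^2\gtrsim\delta s^2\,\frac{\ell^4}{k^2}\,\frac{B_\ell}{B_k}.
$$
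The ratio $B_\ell/B_k$ equals $1$ when $\mu=0$, and it is always at least $\ell/k$. This proves (18).

*Step 4: counting links.* Call a link *short* if its length is at most $\tau_0$. At most $T/\tau_0$ links are not short.

Cut the monotone pieces further at the times $1,2,4,\dots$, up to the first power of two that is at least $\tau_0$. This gives $S'\le S+3\log_2s+2$ pieces. Except in the piece $\{0\}$, a short link inside a piece is no longer than the starting time of that piece. At most $S'$ links cross a boundary between pieces.

Sort the short links into 13 classes by the value of $\lfloor4\log_s|I_j|\rfloor$. Lengths within a class differ by a factor of less than $s^{1/4}$. We claim that no piece contains four links $I^1<I^2<I^3<I^4$ of one class.

Suppose it does, and let $k\le\tau_0$ be the largest of their lengths. By Step 2, both $I^1$ and $I^4$ contain a stepsize of at least $\eta_*(k)$. By monotonicity, every stepsize between $I^1$ and $I^4$ is at least $\eta_*(k)$. Let $t\in I^3$ be clean, and let $\ell=\min\{|I^2|,\lceil1/\delta\rceil\}$. The interval $[t-\ell,t)$ lies between $I^1$ and $I^4$, and $t-\ell\ge k$. So (18) applies, and there are two cases.

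- If $\ell=\lceil1/\delta\rceil$, then $\|y_t\|^2\ge c_3(s^2/\delta)(\delta\tau_0)^{-\kappa}=c_3c_2^{-\kappa}$. This is at least $1$ for small $c_2$.
- If $\ell=|I^2|$, then $\ell/k\ge s^{-1/4}$, so $\|y_t\|^2\ge c_3\delta s^2s^{-3/4}\ge c_3s^{1/4}$. This is at least $1$ for large $s$.

Both cases contradict the cleanness of $t$, which proves the claim.

Each piece therefore contains at most 39 short links, and a finishing run must satisfy
$$
n\le40S'+T/\tau_0 .
$$
This is impossible when $N\ge C(S+\log s)$ and $T\le cN\tau_0$. Hence, on the event of Step 1, the run does not finish. ∎
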